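\documentclass[journal,12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\def\FF{\mathbb F}
\newcommand{\Tr}{{\rm Tr}\,}
\def\Pr{{\rm Pr}}
\def\rE{{\rm E}}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}

\begin{document}
\title{A Short Security Proof for the Hayashi--Tsurumaru Extractors
via Positive Definite Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi and Tsurumaru constructed extractors from $n$ to $m$ bits that are secure against quantum side information and take $O(n\log n)$ arithmetic operations.
Their seed length is $\min(m,n-m)+o(n)$ when $m/n$ is fixed and the error is $2^{-o(n)}$.
We give a short, self-contained proof of this theorem, with explicit error bounds for all lengths.
The quantum state is replaced at the outset by one classical random variable with nonnegative Fourier coefficients, and one chain of inequalities then covers both seed lengths.

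Two factors in the printed bounds for the concatenated extractors are incorrect, as we show by an example.
We prove the bounds with the factors that the original argument yields.
We also show that, at a fixed ratio $m/n$, a small change in the hash function attains error $\epsilon$ with entropy loss $2\log(1/\epsilon)+O(1)$.
\end{abstract}

\section{Introduction}\label{s1}
\IEEEPARstart{A}{string} about which an eavesdropper has learned something can be compressed into a shorter string about which she knows almost nothing.
This compression, known as {\it privacy amplification}, uses a hash function selected by a public {\it random seed}.
In quantum key distribution the input has millions of bits, so the length of the seed and the cost of hashing both matter.

For input length $n$ and output length $m$, the modified Toeplitz matrix needs $n-1$ seed bits, and the construction of Tomamichel, Schaffner, Smith and Renner \cite{TSSR11} needs about $2m$.
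The main theorem of Hayashi and Tsurumaru \cite{HT16} is that about $\min(m,n-m)$ bits suffice, with complexity $O(n\log n)$ and with security against quantum side information.

Their proof uses two quantum leftover hashing lemmas.
One is for almost universal$_2$ functions and is combined with smoothing \cite{TSSR11}.
The other is for almost dual universal$_2$ functions and rests on Fourier analysis of operator-valued functions \cite{FS08,TH13}.
Dual functions are computed from matrix representations of finite fields, and the two lemmas are joined by concatenation theorems, one classical and one quantum.
The result is four hash functions $f_{{\rm F1},R},\dots,f_{{\rm F4},R}$.

The purpose of this paper is to prove the same theorem without this apparatus.
The idea is to remove the quantum system {\it before} any hash function is chosen.
Let the eavesdropper guess the input by the pretty good measurement, and let $Z\in\FF_2^n$ be the error of her guess.
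The squared security error of every linear map $f$ is at most $2^m\Pr[f(Z)=0]-1$.
We need only two facts about $Z$: it is rarely zero, and its Fourier coefficients are nonnegative.
The second fact survives any random linear map, so concatenation requires no theory of its own.
The whole proof consists of Lemmas \ref{L1} and \ref{L2} and the calculation \eqref{chain}.

\begin{table}[ht]
\caption{Parameters guaranteed against quantum side information}
\label{tab}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
& min entropy $t$ of the input & seed length\\
\hline
$f_{{\rm F1},R}$, $f_{{\rm F2},R}$ of \cite{HT16} & $m+c+O(1)$ & $n-m$\\
$f_{{\rm F4},R}$ of \cite{HT16}, with corrected factors & $m+2c+2\kappa+O(1)$ & $m+2c+2\kappa+O(1)$\\
\hline
Theorem \ref{T1} with $l=n$ & $m+c+O(1)$ & $n-m$\\
Theorem \ref{T1} with $l=t$ (that is, $f_{{\rm F3},R}$) & $m+c+\kappa+O(1)$ & $m+2c+2\kappa+O(1)$\\
Theorem \ref{T2} & $m+c+1$ & $m+2c+2\kappa+O(1)$\\
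\hline
\end{tabular}
\end{center}
The ratio $m/n\in(0,1)$ is fixed, the error is $\epsilon\le1/2$, and $c=2\log(1/\epsilon)$, $\kappa=\log\lceil m/c\rceil$.
The rows containing $\kappa$ use an intermediate length $l$ and apply when $l<n$.
\end{table}

One statement of \cite{HT16} has to be corrected before it can be proved.
Corollaries 2 and 3 there substitute two wrong factors into the concatenation theorems, and the resulting bound for $f_{{\rm F3},R}$ is false (Appendix \ref{app}).
We prove the bounds with the right factors.
The correction adds the terms $\kappa=O(\log n)$ in Table \ref{tab}, where \cite[Table I]{HT16} has only $O(1)$; it does not affect the seed length $\min(m,n-m)+o(n)$.
Theorem \ref{T2} removes $\kappa$ from the entropy requirement.
We do not remove it from the seed length.

Our argument is related to earlier work as follows.
\begin{enumerate}
\item The hash functions of Theorem \ref{T1} are those of \cite{HT16}.

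\item Items (i) and (iii) of Lemma \ref{L1} are known in the language of collision entropy.
The norm inequality is due to Renner \cite{Renner}, and the link between collision entropy and the pretty good measurement \cite{HW94} appears in \cite{BCHLW08}.
This measurement was applied to one-bit extractors in \cite{KT08} and to two-source extractors in \cite{MSF25}.

\item The closest later analyses that we know are those of Berta, Fawzi, Scholz and Szehr \cite{BFSS14} and of Tsurumaru \cite{T20}.
Like us, they weight the norm by the eavesdropper's own state, which avoids smoothing.
Inserting this choice into \cite{HT16} still leaves the two operator lemmas, the dual functions and the concatenation lemma.
Here the single scalar Lemma \ref{L2} and a count of roots replace all of these.

\item The Fourier identity in Lemma \ref{L2} is the one underlying extraction from small-bias families \cite{DS05,FS08}.
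Using the nonnegativity of a function together with that of its transform is Delsarte's idea \cite{D73}.

\item Extractors with logarithmic seeds are now known in time $n\,{\rm polylog}\,n$ in the classical case (with preprocessing for some parameters) \cite{DR24}, and in polynomial time in the quantum case at constant entropy rate \cite{CW26}.
They give up a constant fraction of the entropy and have much longer proofs.
Sharper leftover hashing lemmas for smooth entropies are given in \cite{RT26,TRT26}.
\end{enumerate}

Section \ref{s2} defines positive definite random variables, and Section \ref{s3} reduces security to them.
Section \ref{s4} proves the main theorem, including the case of non-uniform seeds.
Section \ref{s5} gives the improved variant, which the main theorem does not need.
Section \ref{s6} matches our bounds with those of \cite{HT16}.

\section{Positive definite random variables}\label{s2}
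Logarithms are to base 2.
We identify $\FF_{2^j}$ with $\FF_2^j$ by a polynomial basis, and write $v\cdot y$ for the inner product of bit strings modulo 2.

\begin{Dfn}
A random variable $Y$ on $\FF_2^l$ is {\it positive definite} if
\[
w_Y(v):=\rE\,(-1)^{v\cdot Y}\ge0\qquad\text{for all }v\in\FF_2^l .
\]
\end{Dfn}

If $Y$ is positive definite and $F$ is a random $\FF_2$-linear map independent of $Y$, then $F(Y)$ is positive definite.
Indeed, for each value of $F$, the bit $v\cdot F(Y)$ is a linear form in $Y$.

For a subspace $L\subset\FF_2^l$ of codimension $j$, the sum $\sum_{v\in L^\perp}(-1)^{v\cdot y}$ is $2^j$ when $y\in L$ and is zero otherwise.
Taking expectations gives
\begin{equation}
2^j\,\Pr[Y\in L]-1=\sum_{v\in L^\perp\setminus\{0\}}w_Y(v).
\label{fourier}
\end{equation}

\section{Security of linear hash functions}\label{s3}
\subsection{Security criterion}
The input $X\in\FF_2^n$ and the eavesdropper's finite-dimensional system $E$ are in a state $\sum_x|x\rangle\langle x|\otimes\rho_x$, where $\rho_x\ge0$ and $\rho:=\sum_x\rho_x$ has trace one.
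The condition $H_{\min}(X|E)\ge t$ means that some state $\sigma$ satisfies $\rho_x\le2^{-t}\sigma$ for all $x$.
For $f:\FF_2^n\to\FF_2^m$, the $L_1$ distance of the output from an ideal key is
\begin{equation}
\Delta(f):=\sum_{y\in\FF_2^m}\|\tau_y-2^{-m}\rho\|_1,
\qquad
\tau_y:=\sum_{x:\,f(x)=y}\rho_x .
\end{equation}
Seeds are always independent of $X$ and $E$, and are uniform unless stated otherwise.

\begin{Dfn}
A random hash function $f_R$ is a {\it $(t,\epsilon)$-quantum strong extractor} if $\rE_R\,\Delta(f_R)\le\epsilon$ whenever $H_{\min}(X|E)\ge t$.
\end{Dfn}

Classical side information is the case of commuting $\rho_x$, and needs no separate treatment.
Since $(\rE\,\Delta)^2\le\rE\,\Delta^2$, it suffices to bound the second moment.

\subsection{Reduction to a classical random variable}
\begin{Lmm}\label{L1}
Suppose that $H_{\min}(X|E)\ge t$.
Then there is a random variable $Z$ on $\FF_2^n$, depending only on the state, such that
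\begin{itemize}
\item[(i)] $\Pr[Z=0]\le2^{-t}$;
\item[(ii)] $Z$ is positive definite;
\item[(iii)] $\Delta(f)^2\le2^m\,\Pr[f(Z)=0]-1$ for every linear map $f:\FF_2^n\to\FF_2^m$.
\end{itemize}
\end{Lmm}

\begin{IEEEproof}
For Hermitian operators on the support of $\rho$, define the inner product
$\langle A,B\rangle:=\Tr A\rho^{-1/2}B\rho^{-1/2}$, with norm $\|\cdot\|_\rho$.
The numbers $\langle\rho_x,\rho_{x'}\rangle$ are nonnegative and sum to $\langle\rho,\rho\rangle=1$.
Let $(X,X')$ have these probabilities, and put $Z:=X+X'$.

(i) The operators $M_x:=\rho^{-1/2}\rho_x\rho^{-1/2}\ge0$ satisfy $\sum_xM_x\le I$.
Hence
\[
\Pr[Z=0]=\sum_x\Tr\rho_xM_x\le2^{-t}\sum_x\Tr\sigma M_x\le2^{-t}.
\]

(ii) By bilinearity, $w_Z(v)=\|\sum_x(-1)^{v\cdot x}\rho_x\|_\rho^2\ge0$.

(iii) Given a Hermitian $A$, choose a Hermitian unitary $U$ with $\Tr AU=\|A\|_1$, and put $B:=\rho^{1/2}U\rho^{1/2}$.
The Cauchy--Schwarz inequality gives first $\|B\|_\rho^2=\Tr\rho^{1/2}(U\rho^{1/2}U)\le\Tr\rho=1$, and then $\|A\|_1=\langle A,B\rangle\le\|A\|_\rho$.
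Therefore, using $\sum_y\tau_y=\rho$,
\[
\Delta(f)^2\le2^m\sum_y\|\tau_y-2^{-m}\rho\|_\rho^2=2^m\sum_y\langle\tau_y,\tau_y\rangle-1 .
\]
The last sum is $\Pr[f(X)=f(X')]=\Pr[f(Z)=0]$.
\end{IEEEproof}

From here on the argument is classical.
We take $Z$ independent of the seeds.

\section{Random hash functions with short seeds}\label{s4}
\subsection{Definitions}
Fix integers $1\le m<l\le n$, and put
\begin{equation}
b:=l-m,\qquad\delta:=\lceil m/b\rceil,\qquad k:=\lceil n/l\rceil .
\label{param}
\end{equation}
We hash from $n$ bits to $l$ bits, and then from $l$ bits to $m$ bits.

\begin{Dfn}\label{D3}
Pad $x\in\FF_2^n$ with zeros and cut it into blocks $x_0,\dots,x_{k-1}\in\FF_{2^l}$.
Write $y\in\FF_2^l$ as $(a,y')$ with $a\in\FF_{2^b}$ and $y'\in\FF_2^m$.
For $r\in\FF_{2^l}$ and $s\in\FF_{2^b}$, let
\begin{align}
p_r(x)&:=x_0+x_1r+\cdots+x_{k-1}r^{k-1},\\
g_s(a,y')&:=y'+[\,sa,s^2a,\dots,s^\delta a\,]_m ,
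\end{align}
where $[\,\cdot\,]_m$ keeps the first $m$ bits.
The hash function is $f_{r,s}:=g_s\circ p_r$.
\end{Dfn}

The seed $(R,S)$ has $d=2l-m$ bits.
When $l=n$, the map $p_r$ is the identity, so we drop $R$ and have $d=n-m$.

\subsection{Hashing a positive definite random variable}
\begin{Lmm}\label{L2}
If $Y$ is a positive definite random variable on $\FF_2^l$ independent of $S$, then
\begin{equation}
2^m\,\Pr[g_S(Y)=0]-1\le\delta\left(2^m\,\Pr[Y=0]-2^{m-l}\right).
\label{eL2}
\end{equation}
\end{Lmm}

\begin{IEEEproof}
The kernel $L_s$ of $g_s$ has codimension $m$.
It is the image of the line $\FF_{2^b}\cdot(1,s,\dots,s^\delta)$ under truncation to the first $l$ bits.
By the Vandermonde determinant, any $\delta+1$ of these lines span $\FF_{2^b}^{\delta+1}$, so the corresponding kernels span $\FF_2^l$.
Thus each $v\ne0$ lies in $L_s^\perp$ for at most $\delta$ values of $s$.
Using $w_Y\ge0$, and \eqref{fourier} for $L=L_s$ and for $L=\{0\}$, we find that the left-hand side of \eqref{eL2} is
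\[
2^{-b}\sum_s\sum_{v\in L_s^\perp\setminus\{0\}}w_Y(v)
\le\delta2^{-b}\sum_{v\ne0}w_Y(v)
=\delta2^{-b}\left(2^l\,\Pr[Y=0]-1\right),
\]
which is the right-hand side.
\end{IEEEproof}

\subsection{Main theorem}
We count arithmetic operations as in \cite{HT16}, so that two binary polynomials of degree below $j$ are multiplied in $O(j\log j)$ operations by the fast Fourier transform.
Division with remainder has the same order of cost \cite[Sec.~9.1]{GG}, and hence so does multiplication in $\FF_{2^j}$.
The irreducible polynomials defining the fields are part of the description of the hash function.\footnote{For the degrees $j$ used in \cite{HT16}, one takes $1+T+\cdots+T^j$. For any other degree, an irreducible polynomial can be found once and for all in deterministic polynomial time \cite{Shoup}.}

\begin{Thm}\label{T1}
For all $1\le m<l\le n$, the function $f_{r,s}$ can be evaluated in $O(n\log n)$ operations.
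Whenever $H_{\min}(X|E)\ge t$, it satisfies
\begin{equation}
\rE_{R,S}\,\Delta(f_{R,S})^2\le\delta\left(2^{m-t}+(k-2)2^{m-l}\right).
\label{main}
\end{equation}
\end{Thm}

\begin{IEEEproof}
Take $Z$ from Lemma \ref{L1}.
Its linear image $Y:=p_R(Z)$ is positive definite.
For $z\ne0$, the polynomial $p_r(z)$ in $r$ has at most $k-1$ roots, so $\Pr[Y=0]\le2^{-t}+(k-1)2^{-l}$.
Lemmas \ref{L1} and \ref{L2} now give
\begin{align}
\rE_{R,S}\,\Delta(f_{R,S})^2
&\le2^m\,\Pr[g_S(Y)=0]-1\nonumber\\
&\le\delta\left(2^m\,\Pr[Y=0]-2^{m-l}\right)
\le\delta\left(2^{m-t}+(k-2)2^{m-l}\right).
\label{chain}
\end{align}
Evaluation takes $O(k)$ operations in $\FF_{2^l}$ and $O(\delta)$ operations in $\FF_{2^b}$.
Since $kl<2n$ and $\delta b<n$, the total cost is $O(n\log n)$.
\end{IEEEproof}

The two seed lengths come from two choices of $l$.

\begin{Crl}\label{C1}
The following quantum strong extractors have complexity $O(n\log n)$.
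\begin{itemize}
\item[(a)] For $1\le m<n$ and any $t$, the choice $l=n$ has seed length $n-m$ and error at most
\[
\sqrt{\left\lceil\tfrac{m}{n-m}\right\rceil}\;2^{(m-t)/2}.
\]
\item[(b)] For integers $1\le m<t<n$, the choice $l=t$ has seed length $2t-m$ and error at most
\[
\sqrt{\left\lceil\tfrac{m}{t-m}\right\rceil\left\lceil\tfrac{n-t}{t}\right\rceil}\;2^{(m-t)/2}.
\]
\item[(c)] For fixed $m/n\in(0,1)$ and $0<\epsilon\le1/2$, one of these has error at most $\epsilon$, with $t=m+2\log(1/\epsilon)+O(\log n)$ and seed length at most
\[
\min\{\,n-m,\ m+4\log(1/\epsilon)+O(\log n)\,\}.
\]
\end{itemize}
\end{Crl}

\begin{IEEEproof}
Items (a) and (b) follow by substitution in \eqref{main}.
For (c), put $c:=2\log(1/\epsilon)$ and $\kappa:=\log\lceil m/c\rceil$.
Item (a) attains error $\epsilon$ with $t=m+c+O(1)$.
Let $b:=\lceil c+\kappa+\log\lceil n/m\rceil\rceil$.
If $m+2b<n-m$, use (b) with $t=m+b$ instead.
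Its seed length is $m+2b$, and its squared error is at most $2^\kappa\lceil n/m\rceil2^{-b}\le\epsilon^2$.
\end{IEEEproof}

\subsection{Non-uniform random seeds}
Suppose that the $d$-bit seed only has min entropy $h$.
Each value is then at most $2^{d-h}$ times as likely as under the uniform distribution.
Since $\Delta^2\ge0$, the bound \eqref{main} holds with an extra factor $2^{d-h}$.
The error bounds of Corollary \ref{C1} are therefore multiplied by $2^{(d-h)/2}$, which is the penalty obtained in \cite[Sec.~VII]{HT16} by the same observation.

\section{A variant with smaller entropy loss}\label{s5}
In Theorem \ref{T1} the factor $\delta$ multiplies $2^{m-t}$ and so costs entropy.
To avoid this, we replace $p_r$ by the linearized polynomial
\begin{equation}
\tilde p_r(x):=x_0r+x_1r^2+x_2r^4+\cdots+x_{k-1}r^{2^{k-1}},
\end{equation}
familiar from rank-metric codes \cite{G85}, and put $\tilde f_{r,s}:=g_s\circ\tilde p_r$.
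The seed length is $2l-m$, and repeated squaring keeps the complexity at $O(n\log n)$.
Now Lemma \ref{L2} applies to each fixed input, with $g_s$ acting as an extractor for subspaces in the manner of \cite{GR08}.

\begin{Thm}\label{T2}
With the parameters \eqref{param}, let $\eta:=\delta(2^{k-1}-1)2^{m-l}$.
Then $\tilde f_{R,S}$ is $(1+\eta)$-almost universal$_2$, that is,
\begin{equation}
\Pr[\tilde f_{R,S}(z)=0]\le(1+\eta)2^{-m}\qquad\text{for all }z\ne0.
\label{au}
\end{equation}
Whenever $H_{\min}(X|E)\ge t$, it satisfies $\rE_{R,S}\,\Delta(\tilde f_{R,S})^2\le2^{m-t}+\eta$.
\end{Thm}

\begin{IEEEproof}
Fix $z\ne0$.
The map $r\mapsto\tilde p_r(z)$ is $\FF_2$-linear and has at most $2^{k-1}$ zeros.
Hence $Y:=\tilde p_R(z)$ is uniform on a subspace, so that $w_Y$ takes only the values $0$ and $1$, and $\Pr[Y=0]\le2^{k-1-l}$.
Lemma \ref{L2} gives \eqref{au}.
Lemma \ref{L1} then bounds the second moment by $2^m\,\Pr[Z=0]+(1+\eta)-1\le2^{m-t}+\eta$.
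\end{IEEEproof}

\begin{Crl}\label{C2}
For fixed $m/n\in(0,1)$ and $0<\epsilon\le1/2$, the error, seed length and complexity of Corollary \ref{C1}(c) can be attained with $t=m+2\log(1/\epsilon)+O(1)$.
\end{Crl}

\begin{IEEEproof}
With $c$ and $\kappa$ as before, let $b:=\lceil c+\kappa\rceil+\lceil n/m\rceil$.
If $m+2b\ge n-m$, use Corollary \ref{C1}(a).
Otherwise use Theorem \ref{T2} with $l=m+b$ and $t=m+c+1$.
Then $2^{m-t}$ and $\eta$ are both at most $\epsilon^2/2$.
\end{IEEEproof}

\section{Comparison to the original statements}\label{s6}
\subsection{The functions $f_{{\rm F1},R}$ and $f_{{\rm F2},R}$}
Up to the order of the blocks, Definition \ref{D3} with $l=n$ is $f_{{\rm F2},R}$, and Corollary \ref{C1}(a) is the bound of \cite[Sec.~V-B]{HT16}.
For $m\le n/2$ we have $\delta=1$, which gives the seed length and error of $f_{{\rm F1},R}$ without requiring $m$ to divide $n$.
The bound for $f_{{\rm F1},R}$ itself follows from Lemma \ref{L1} alone.
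That function is $x_0+R_1x_1+\cdots+R_jx_j$ over $\FF_{2^m}$ with independent uniform $R_i$, so it vanishes at a nonzero input with probability at most $2^{-m}$.

\subsection{The functions $f_{{\rm F3},R}$ and $f_{{\rm F4},R}$}
For $l<n$, Definition \ref{D3} is the concatenation $g_{n,l,m,R}$ of \cite[Sec.~V-C]{HT16}.
The choices $l=t$ and $l=(m+t)/2$ give $f_{{\rm F3},R}$ and $f_{{\rm F4},R}$.
By \cite[Theorem 5]{HT16}, the first stage is $(k-1)$-almost universal$_2$ and the second is $\delta$-almost dual universal$_2$.
With these values, the classical bound of \cite[Theorem 1]{HT16} is exactly the square root of the right-hand side of \eqref{main}.
The quantum bound of \cite[Theorem 2]{HT16} is larger for every value of its smoothing parameter.
Thus Theorem \ref{T1} contains both bounds.
In particular, $f_{{\rm F3},R}$ is already secure against quantum side information, and $f_{{\rm F4},R}$ is not needed.

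Corollaries 2 and 3 of \cite{HT16} print $\lceil m/(n-m)\rceil$ in place of $\delta=\lceil m/(l-m)\rceil$, and $\lceil l/(n-l)\rceil$ in place of $k-1=\lceil(n-l)/l\rceil$.
These are the two factors mentioned in Section \ref{s1}.

\section{Conclusion}
We have derived the extractors of Hayashi and Tsurumaru from two lemmas.
The first turns a quantum state into a positive definite random variable, and the second hashes any such variable.
One inequality then covers both seed lengths and both kinds of side information, and it extends at once to non-uniform seeds.
The same two lemmas show that, for fixed $m/n$ and error $2^{-o(n)}$, a conventional almost universal$_2$ function also attains seed length $m+o(n)$.

\appendices
\section{A counterexample to the printed bound for $f_{{\rm F3},R}$}\label{app}
Fix $b\ge4$, and take $l>b2^b$, $m=l-b$, $t=l$ and $n\ge2l$.
Both printed factors equal one, so \cite[Corollary 3]{HT16} asserts an error of at most $2^{-b/2}\le1/4$.

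The $2^b$ kernels $L_s$ each have dimension $b$ over $\FF_2$, so they all lie in one hyperplane $H\subset\FF_2^l$.
Let $x_0$ be uniform on $H$, let $x_1$ be independent and uniform on $\{0,1\}\subset\FF_{2^l}$, and let all other blocks be zero.
With no side information, this source has min entropy $l=t$.
If $r\in H$, then $p_r(x)=x_0+x_1r$ always lies in $H$.
Since $L_s\subset H$, the set $g_s(H)$ is only half of $\FF_2^m$, and so $\Delta(f_{r,s})\ge1$ for every $s$.
As $\Pr[R\in H]=1/2$, the average error is at least $1/2$.

Hence, at a fixed ratio $m/n<1/2$, the function $f_{{\rm F3},R}$ cannot attain an error below $1/2$ with $t=m+O(1)$.

\end{document}
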